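\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kc}{{\mathcal{K}^\complement}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\IDone}{ID$_{\mathrm{I}}$}
\newcommand{\IDtwo}{ID$_{\mathrm{II}}$}
\newcommand{\Sone}{\Sigma_{\mathrm{I}}}
\newcommand{\Stwo}{\Sigma_{\mathrm{II}}}

\title{A Short Proof of the Perfect Attackability Conditions\\ for Resilient State Estimation with Bounded Noise}
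\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who falsifies sensor data may drive the error of a state estimator to infinity without triggering an alarm. Khazraei and Pajic characterized this property, called perfect attackability (PA), for observable linear plants with bounded noise, an $l_0$-based estimator whose window length is the state dimension, and two intrusion detectors. We give a short, self-contained proof of their characterization, for a positive noise bound and with PA understood in the worst case over the noise. The proof treats both detectors together and does not distinguish between diagonalizable and nondiagonalizable dynamics. It also shows that, in this setting, a stable plant can be PA over time only if its output matrix has rank one. We then turn to their theorem that intermittent authentication prevents PA. As stated in the preprint it is false, because an unstable mode can be invisible at all authentication times. Under their assumptions on the detector, we replace it with necessary and sufficient conditions, one for a given periodic policy and one for the class of all policies with bounded gaps.
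\end{abstract}

\noindent\emph{Key words:} Control system security; Resilient state estimation; Perfect attackability; Data authentication.

\section{Introduction}

Controllers that receive measurements over a network are exposed to false data. A plant model provides some protection, since data that contradict the model can be flagged. The question is then how much damage can be done with data that pass this test.

For Kalman filters with residual-based detectors, the question was studied by Mo and Sinopoli~\cite{MS}, who called a system \emph{perfectly attackable} (PA) if an undetected attack can make the estimation error unbounded. Their criterion involves the unstable eigenvectors of the plant. It was extended to other detectors in~\cite{JP} and to actuator attacks in~\cite{Sui}.

A different approach uses a resilient state estimator (RSE), which processes a window of measurements and declares as few sensors as possible to be corrupted~\cite{FTD,PLP}. Khazraei and Pajic~\cite{KP} characterized PA for an RSE with bounded noise and either of two intrusion detectors (IDs); a preliminary version appeared in~\cite{ACC}.\footnote{All statement numbers and comments refer to the arXiv version of~\cite{KP}. We have not compared it with the later journal version.} Theirs is the only proof of this characterization that we know. After four lemmas, it bounds the error by an expansion in an eigenbasis, leaving nondiagonalizable plants to the reader. It constructs attacks separately for eigenvectors and for Jordan chains, and it repeats both steps for the second detector.

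In this work we give a simpler proof of the characterization~\cite[Theorems~1--3]{KP}, in the same model. We keep three ideas from~\cite{KP}: attacks that imitate a state trajectory, the comparison of overlapping windows, and the use of the unspent part of the noise bound. The simplification has three sources. First, the rank condition of~\cite{KP} can fail only when the output matrix has rank one, and then a ramp is a perfect attack. Second, the standard detectability argument, a projection on the unobservable subspace, replaces the eigenbasis expansions. Third, one formula gives the attack for both detectors and every unstable eigenvalue. It accumulates small injections along one mode, in the spirit of~\cite{MS}. It also covers simple eigenvalues on the unit circle, where the single injection used in~\cite{KP} does not grow.

The same tools apply to intermittent authentication. According to~\cite[Theorem~5]{KP}, authenticating an observable set of sensors with bounded gaps prevents PA over time. We give a counterexample and, under that theorem's assumptions on the detector, find the exact condition for its conclusion to hold. The obstruction is the classical loss of observability under sampling~\cite{KHN}. The closest work here is that of Jungers, Kundu and Heemels~\cite{JKH}, who use Skolem's theorem to reduce observability under data losses to periodic loss patterns. We use instead a pigeonhole argument, of the kind applied to switched systems by Babaali and Egerstedt~\cite{BE}.

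Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:PA} proves the characterization of PA. Section~\ref{sec:auth} treats authentication, Section~\ref{sec:case} revisits a case study, and Section~\ref{sec:concl} concludes. The proofs use only elementary linear algebra.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean, and $e_i$ is the $i$-th unit vector. For a matrix $H$, $\cN(H)$ is its null space and $H^\dagger$ its pseudoinverse. \emph{Full rank} means $\cN(H)=\{0\}$. The matrix $\cP_{\mathcal I}$ selects the coordinates in $\mathcal I$. Eigenvectors may be complex, and a complex vector is said to lie in a real subspace if its real and imaginary parts do. As in~\cite{JP,KP}, an eigenvalue $\lambda$ and its eigenvectors are \emph{unstable} if $|\lambda|\ge1$.

We write $f\simeq g$ if $\|f-g\|$ is bounded by a constant that does not depend on time, the initial state, the noise, the attack, or the way the estimator breaks ties. Such relations can be added and multiplied by fixed matrices. In particular, $Hf\simeq0$ implies $f\simeq0$ if $H$ is a fixed full rank matrix.

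\section{Problem Description}\label{sec:problem}

\subsection{System and Attack Model}

\noindent\textbf{Plant Model.}
We use the model in which the results of~\cite{KP} are stated:
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t),\qquad y(t)=Cx(t)+w(t)+a(t),\qquad t\ge0.
\end{equation}
Here $x(t)\in\R^n$ and $(A,C)$ is observable. The rows $c_1,\dots,c_p$ of $C$ correspond to the sensors $\cS=\{1,\dots,p\}$. The noise satisfies $\|w(t)\|\le\delta_w$, where $\delta_w>0$.

\medskip\noindent\textbf{Attack Model.}
The attack $a(t)$ is supported on an arbitrary set $\K\subseteq\cS$ of compromised sensors. As in the proofs of~\cite{KP}, the estimator is already running when the attack begins; that is, $a(t)=0$ for $t<n$.

\medskip\noindent\textbf{Resilient State Estimator.}
The window length is $N=n$. Let $\mathbf y(t)$ stack $y(t),\dots,y(t+N-1)$, and define $\mathbf w(t)$ and $\mathbf a(t)$ in the same way. Let $\bO$ stack $C,CA,\dots,CA^{N-1}$, and let $\bO_{\mathcal I}$ consist of its rows that belong to the sensors in $\mathcal I$. The RSE returns any solution of
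\begin{equation}\label{eq:RSE}
\mathbf y(t)=\bO\hat x(t)+\hat{\mathbf w}(t)+\hat{\mathbf a}(t),\qquad \hat{\mathbf w}(t)\in\Omega,
\end{equation}
for which $\hat{\mathbf a}(t)$ is nonzero on as few sensors as possible. The set $\Omega\subseteq\R^{pN}$ may be any set that contains all possible noise windows and lies in the ball $\|\mathbf w\|\le\sqrt N\delta_w$. Thus the RSE may impose the noise bound either per sample or per window.

The estimation error is $\Delta x(t)=\hat x(t)-x(t)$. If $\hat{\mathbf a}(t)=0$, then $\bO\Delta x(t)=\mathbf a(t)+\mathbf w(t)-\hat{\mathbf w}(t)$, and therefore
\begin{equation}\label{eq:key}
CA^j\Delta x(t)\simeq a(t+j)\quad(0\le j<N),\qquad\quad \bO_\Kc\Delta x(t)\simeq0 .
\end{equation}

\noindent\textbf{Intrusion Detector.}
\IDone{} raises an alarm at time $t$ if $\hat{\mathbf a}(t)\ne0$. \IDtwo{} does the same, and it also raises an alarm at time $t\ge1$ if
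\[
\|\hat x(t)-A\hat x(t-1)\|>d=2\sqrt N\delta_w\|\bO^\dagger\|(1+\|A\|).
\]
The two resulting systems are denoted by $\Sone$ and $\Stwo$. An attack is \emph{stealthy} if it never causes an alarm. We say that $x'\in\R^n$ \emph{explains window $t$} if $\mathbf y(t)-\bO x'\in\Omega$. The following is the computation by which $d$ is chosen in~\cite{KP}.

\begin{proposition}\label{prop:explain}
If $x'$ explains window $t$, then $\hat{\mathbf a}(t)=0$ and $\hat x(t)\simeq x'$. If in addition $Ax'$ explains window $t+1$, then neither ID raises an alarm at time $t+1$.
\end{proposition}

\begin{proof}
Since \eqref{eq:RSE} has a solution with $\hat{\mathbf a}(t)=0$, the RSE returns such a solution. Then $\bO(\hat x(t)-x')$ is a difference of two points of $\Omega$, so $\|\hat x(t)-x'\|\le2\sqrt N\delta_w\|\bO^\dagger\|$. Under the second hypothesis the same bound holds for $\hat x(t+1)-Ax'$, and so $\|\hat x(t+1)-A\hat x(t)\|\le d$.
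\end{proof}

\subsection{Problem Formulation}

\emph{Problem 1:} For which $A$, $C$ and $\K$ can a stealthy attack make $\Delta x$ arbitrarily large?

\smallskip\noindent
\emph{Problem 2:} Authenticating sensor $i$ at time $t$ forces $a_i(t)=0$. When does intermittent authentication keep $\Delta x$ bounded under all stealthy attacks?

\section{PA of LTI Systems with Bounded Noise}\label{sec:PA}

We recall the two notions of PA from~\cite{KP}.

\begin{definition}\label{def:single}
$\Sone$ is \emph{PA at a single time step} $t\ge N$ if, for every $M>0$, some attack gives $\hat{\mathbf a}(t)=0$ and $\|\Delta x(t)\|>M$.
\end{definition}

\begin{definition}\label{def:time}
$\Sone$ or $\Stwo$ is \emph{PA over time} if, for every $M>0$, some stealthy attack gives $\|\Delta x(t)\|>M$ for all sufficiently large $t$.
\end{definition}

These definitions leave the quantifier on the noise implicit. We take the worst case: a system is PA if the attacks exist for some noise sequence within the bound. If they were required for every such sequence, the characterization would be false (Example~\ref{ex:noise}). Our attacks nevertheless work for a large class of sequences. Let
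\[
m(t)=\operatorname{dist}\big(\mathbf w(t),\R^{pN}\setminus\Omega\big),\qquad
\sigma(r)=\min_{r-N\le t\le r}m(t)\quad(r\ge N),
\]
and say that the noise \emph{has slack} if $\sum_r\sigma(r)=\infty$. This holds, for instance, whenever $\sup_t\|w(t)\|<\delta_w$.

\subsection{PA at a Single Time Step}

The first result is~\cite[Theorem~1]{KP}, with essentially the same proof.

\begin{theorem}\label{thm:single}
$\Sone$ is PA at a single time step if and only if $(A,\cP_\Kc C)$ is not observable.
\end{theorem}

\begin{proof}
If $\bO_\Kc$ is full rank, \eqref{eq:key} gives $\Delta x(t)\simeq0$. Otherwise take $\mathbf a(t)=\bO z$ with $z\in\cN(\bO_\Kc)$ arbitrarily large. Then $x(t)+z$ explains window $t$, so $\hat{\mathbf a}(t)=0$ and $\Delta x(t)\simeq z$.
\end{proof}

\subsection{PA over Time}

Let $F(\K,N)$ stack $\bO_\Kc$ and $\cP_\K C,\dots,\cP_\K CA^{N-2}$, and consider the condition
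\begin{equation}\label{eq:U}
\cN(\bO_\Kc)\text{ contains an unstable eigenvector of }A. \tag{U}
\end{equation}

\begin{theorem}\label{thm:main}
For the model of Section~\ref{sec:problem}, the following hold.
\begin{enumerate}
\item[a)] If $F(\K,N)$ is not full rank, then $\Sone$ is PA both over time and at a single time step.
\item[b)] If $F(\K,N)$ is full rank, then $\Sone$ is PA over time if and only if \eqref{eq:U} holds.
\item[c)] $\Stwo$ is PA over time if and only if \eqref{eq:U} holds.
\end{enumerate}
In b) and c), if \eqref{eq:U} fails, then $\Delta x(t)\simeq0$ under all stealthy attacks. If it holds, then for every noise sequence with slack some stealthy attack gives $\|\Delta x(t)\|\to\infty$.
\end{theorem}

Parts a) and b) give~\cite[Theorem~2]{KP}, and part c) gives~\cite[Theorem~3]{KP}. Next to \eqref{eq:U}, those statements list instability of $A$ and PA at a single time step. Both follow from \eqref{eq:U}, the latter by Theorem~\ref{thm:single}.

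The proof uses three lemmas. The first rests on the textbook bound for the observability index.

\begin{lemma}\label{lem:rank}
If $\rank C\ge2$, then $F(\cS,N)$ is full rank. If $\rank C=1$ and $\cP_\Kc C\ne0$, then $\bO_\Kc$ is full rank. The matrix $F(\K,N)$ is full rank exactly in these two cases.
\end{lemma}

\begin{proof}
The spaces $U_j=\bigcap_{k<j}\cN(CA^k)$, $j\ge1$, decrease strictly until they reach $\{0\}$. Indeed, if $U_{j+1}=U_j$, then $U_j$ is an $A$-invariant subspace of $\cN(C)$, hence trivial. If $\rank C\ge2$, then $\dim U_1\le n-2$, so $\cN(F(\cS,N))=U_{n-1}=\{0\}$.

If $\rank C=1$, every nonzero row of $C$ observes the plant by itself, while $\rank F(\cS,N)\le n-1$. The remaining claims follow, since $\cN(F(\K,N))=\cN(\bO_\Kc)\cap\cN(F(\cS,N))$.
\end{proof}

\begin{lemma}\label{lem:error}
In $\Stwo$, and in $\Sone$ with $F(\K,N)$ full rank, all stealthy attacks satisfy
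\[
\Delta x(0)\simeq0,\qquad \Delta x(t+1)\simeq A\Delta x(t).
\]
\end{lemma}

\begin{proof}
The first relation holds because $x(0)$ explains window $0$. In $\Stwo$ the second is enforced by the detector. In $\Sone$, \eqref{eq:key} gives
\[
CA^j\Delta x(t+1)\simeq a(t+1+j)\simeq CA^{j}A\Delta x(t)\qquad(0\le j\le N-2),
\]
which is the claim if $F(\cS,N)$ is full rank. Otherwise $\bO_\Kc$ is full rank by Lemma~\ref{lem:rank}, and \eqref{eq:key} even gives $\Delta x(t)\simeq0$.
\end{proof}

The third lemma constructs the attack. This section needs only $q=1$.

\begin{lemma}\label{lem:attack}
Let $A^qv=\lambda v$ with $q\ge1$, $v\ne0$ and $|\lambda|\ge1$, where $v$ is real if $\lambda$ is real. Let $u=\operatorname{Re}v$. If the noise has slack, there are real numbers $s(t)$, zero for $t<N$, such that the signal $a(t)=s(t)CA^tu$ is stealthy for both IDs and gives $\|\Delta x(t)\|\to\infty$.
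\end{lemma}

\begin{proof}
There is $\kappa>0$ such that $\|A^tu\|\ge\kappa\|A^ru\|>0$ whenever $t\ge r\ge0$. For $v$ in place of $u$, this holds because $|\lambda|^{-t/q}\|A^tv\|$ is positive and periodic. For nonreal $\lambda$ it passes to $u$, since $A^tu=\operatorname{Re}A^tv$ and $(\lambda-\bar\lambda)A^tv=2(A^q-\bar\lambda I)A^tu$ show that the two norms are within constant factors.

Define
\begin{equation}\label{eq:attack}
s(t)=\epsilon\sum_{r=N}^{t}\frac{\sigma(r)}{\|A^ru\|},\qquad
\frac1\epsilon=2\sqrt N\sum_{j=0}^{N-1}\|CA^j\|,
\end{equation}
and put $z(t)=s(t)A^tu$. Then $\|z(t)\|\ge\epsilon\kappa\sum_{r=N}^t\sigma(r)\to\infty$. The increment $\eta(r)=z(r)-Az(r-1)$ has norm $\epsilon\sigma(r)$ for $r\ge N$ and is zero for $r<N$.

Fix $t\ge0$ and let $x'=x(t)+z(t)$. For $t\le k\le t+N$,
\[
y(k)-CA^{k-t}x'=w(k)+\sum_{r=t+1}^{k}CA^{k-r}\eta(r).
\]
Each $r$ in the sum satisfies $r-N\le t<t+1\le r$. Hence the sum has norm at most $\min\{m(t),m(t+1)\}/(2\sqrt N)$. By the definition of $m$, it follows that $x'$ explains window $t$ and $Ax'$ explains window $t+1$. By Proposition~\ref{prop:explain}, the attack is stealthy and $\Delta x(t)\simeq z(t)$.
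\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a) By Lemma~\ref{lem:rank}, $C=bc$ for a row $c$ and a nonzero column $b$ supported on $\K$. Thus $\cP_\Kc C=0$, and Theorem~\ref{thm:single} gives PA at a single time step. Let $a(t)=tb$ for $t\ge N$. The $N$ rows $c,cA,\dots,cA^{N-1}$ are independent, so each $\mathbf a(t)$ equals $\bO z$ for some $z$, and $x(t)+z$ explains window $t$. Hence the attack is stealthy for \IDone, and $C\Delta x(t)\simeq tb$ by \eqref{eq:key}.

\smallskip
b), c) ($\Leftarrow$) Apply Lemma~\ref{lem:attack} with $q=1$ to the eigenvector $v$ in \eqref{eq:U}, chosen real if its eigenvalue $\lambda$ is real. The attack is supported on $\K$, because $\cP_\Kc CA^tu=\operatorname{Re}(\lambda^t\cP_\Kc Cv)=0$.

($\Rightarrow$) Suppose that \eqref{eq:U} fails, and consider a stealthy attack. The space $U=\cN(\bO_\Kc)$ is $A$-invariant by the Cayley--Hamilton theorem, and $A|_U$ has spectral radius less than one. Let $\xi(t)$ be the orthogonal projection of $\Delta x(t)$ on $U$. Since $\bO_\Kc$ is injective on $U^\perp$, \eqref{eq:key} gives $\Delta x(t)\simeq\xi(t)$. By Lemma~\ref{lem:error}, one constant $\beta$ bounds $\|\xi(0)\|$ and all $\|\xi(t+1)-A\xi(t)\|$. Therefore
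\begin{equation}\label{eq:stable}
\|\xi(t)\|\le\beta\sum_{k\ge0}\big\|(A|_U)^k\big\|<\infty,
\end{equation}
and $\Delta x(t)\simeq0$.
\end{proof}

Lemma~\ref{lem:rank} and Theorem~\ref{thm:main} identify the stable plants that are vulnerable.

\begin{corollary}
Let $A$ have no unstable eigenvalue. Then $\Stwo$ is not PA over time, and $\Sone$ is PA over time if and only if $\rank C=1$ and every sensor with $c_i\ne0$ is compromised.
\end{corollary}

\begin{remark}
Slack is a mild requirement. Independent, identically distributed noise with $\Pr(\|w(t)\|<\delta_w)>0$ has slack almost surely, since for some $\gamma>0$ it contains infinitely many runs of $2N$ samples of norm at most $\delta_w-\gamma$. If $|\lambda|>1$, one positive $\sigma(r)$ already makes $z(t)$ diverge. If $\K=\cS$ and the attacker knows the noise, as in~\cite[Lemma~4]{KP}, it can cancel the noise from time $N$ on, so every noise sequence is covered. In general, however, some requirement is needed.
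\end{remark}

\begin{example}\label{ex:noise}
Let $A=\operatorname{diag}(2,1)$, $C=I$ and $\K=\{1\}$, so that \eqref{eq:U} holds. Take $w(t)=(-1)^t\delta_we_2$. In every window, every candidate state leaves a residual of norm at least $\sqrt2\delta_w$ on sensor~2. To avoid an alarm, the residual on sensor~1 must vanish. Thus $a_1(t+1)=2a_1(t)$ for all $t$, and for this noise the only stealthy attack is $a=0$.
\end{example}

\section{Estimation with Intermittent Authentication}\label{sec:auth}

\begin{definition}
An \emph{authentication policy} assigns to each sensor $i$ a possibly empty set $\mu_i$ of times at which $a_i(t)=0$ is enforced. It has \emph{period} $q$ if $t\in\mu_i\Leftrightarrow t+q\in\mu_i$ for all $i$ and all $t\ge0$. It has \emph{bounded gaps on} $\cF\subseteq\cS$ if, for some $L$, any $L$ consecutive times meet every $\mu_i$ with $i\in\cF$.
\end{definition}

Let $C_t$ consist of the rows $c_i$ with $i\notin\K$ or $t\in\mu_i$, and let $\bO_{t,h}$ stack $C_{t+j}A^j$ for $0\le j<h$. With $\bO_{t,N}$ in place of $\bO_\Kc$, the proof of Theorem~\ref{thm:single} shows that $\Sone$ is PA at time $t\ge N$ if and only if $\bO_{t,N}$ is not full rank. This is~\cite[Theorem~4]{KP}.

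For PA over time, we adopt the assumption of~\cite[Theorem~5]{KP}:
\begin{equation}\label{eq:D}
\text{the system is $\Stwo$, or it is $\Sone$ with $F(\cS,N)$ full rank.}\tag{D}
\end{equation}
That theorem states that, under \eqref{eq:D}, a policy with bounded gaps on $\cF$ prevents PA over time whenever $(A,\cP_\cF C)$ is observable. Its proof takes a policy of period $q$ and uses observability of $(A^q,\cP_\cF C)$, which does not follow from the hypotheses. The next example, similar to~\cite[Example~2]{JKH}, shows that the statement itself fails.

\begin{example}\label{ex:alias}
Let $\K=\cF=\cS=\{1,2\}$ and
\[
A=\begin{bmatrix}0&0&2\\2&0&0\\0&2&0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.
\]
The pair $(A,C)$ is observable and $F(\cS,3)$ is full rank. Authenticate both sensors at all multiples of $3$. Since $A^3=8I$ and $Ce_3=0$, the attack $a(t)=s(t)CA^te_3$ of Lemma~\ref{lem:attack} vanishes at those times. Hence both $\Sone$ and $\Stwo$ remain PA over time.
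\end{example}

The correct conditions follow from one relation. Under \eqref{eq:D}, Lemma~\ref{lem:error} applies for every $\K$. For a stealthy attack and fixed $j$, it gives $C_{t+j}A^j\Delta x(t)\simeq C_{t+j}\Delta x(t+j)$, and the right side is bounded by \eqref{eq:key}. Thus, for each fixed $h$,
\begin{equation}\label{eq:auth}
\bO_{t,h}\Delta x(t)\simeq0 .
\end{equation}

\begin{theorem}\label{thm:periodic}
Assume \eqref{eq:D}, and let the policy have period $q$. The system is PA over time if and only if $\cN(\bO_{0,q})$ contains an unstable eigenvector of $A^q$. If it contains none, then $\Delta x(t)\simeq0$ under all stealthy attacks.
\end{theorem}

\begin{proof}
($\Leftarrow$) Such an eigenvector $v$, chosen real if its eigenvalue is real, satisfies $C_tA^tv=0$ for all $t$. So the attack of Lemma~\ref{lem:attack} is supported on $\K$ and respects the policy.

($\Rightarrow$) Suppose that there is no such eigenvector. The matrix $\bO_{0,nq}$ is the observability matrix of the pair $(A^q,\bO_{0,q})$. Its null space is therefore $A^q$-invariant, and $A^q$ has spectral radius less than one on it. For a stealthy attack, \eqref{eq:auth} and Lemma~\ref{lem:error} give
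\[
\bO_{0,nq}\Delta x(kq)\simeq0,\qquad \Delta x(kq+q)\simeq A^q\Delta x(kq).
\]
The argument for \eqref{eq:stable}, applied to $A^q$, yields $\Delta x(kq)\simeq0$. Lemma~\ref{lem:error} covers the times in between.
\end{proof}

We can now say exactly when the conclusion of~\cite[Theorem~5]{KP} holds, including for aperiodic policies.

\begin{theorem}\label{thm:gaps}
Assume \eqref{eq:D} and fix $\cF\subseteq\cS$. The following are equivalent.
\begin{enumerate}
\item[a)] For every $\K$ and every policy with bounded gaps on $\cF$, the system is not PA over time.
\item[b)] For every $q\ge1$ and every unstable eigenvector $v$ of $A^q$, there is $i\in\cF$ such that $c_iA^jv\ne0$ for all $j\ge0$.
\end{enumerate}
When they hold, each such policy ensures $\Delta x(t)\simeq0$ under all stealthy attacks.
\end{theorem}

\begin{proof}
($\Rightarrow$) Suppose that b) fails for $q$ and $v$. For each $i\in\cF$ choose $j_i$ with $c_iA^{j_i}v=0$, and authenticate sensor $i$ at the times $t\equiv j_i\pmod q$. Authenticate nothing else, and take $\K=\cS$. Then $\bO_{0,q}v=0$, so the system is PA over time by Theorem~\ref{thm:periodic}.

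($\Leftarrow$) Fix $\K$, a policy with gap bound $L$, and a stealthy attack. Split $\R^n=E_s\oplus E_u$ into the $A$-invariant subspaces that belong to the stable and the unstable eigenvalues. By Lemma~\ref{lem:error} and the estimate \eqref{eq:stable}, the $E_s$-component of $\Delta x(t)$ is bounded. Hence the $E_u$-component satisfies \eqref{eq:auth}. For fixed $h$, the matrix $\bO_{t,h}$ takes at most $2^{ph}$ values. It therefore suffices to find $h$ such that
\[
V_{t,h}=E_u\cap\cN(\bO_{t,h})
\]
is trivial for all $t$.

The integer $\max_t\dim V_{t,h}$ is nonincreasing in $h$, so it equals a constant $\nu$ for all $h$ from some $h_0\ge L$ on. Suppose that $\nu>0$. Put $R=2^{ph_0}$, and choose $t$ such that $V=V_{t,h_0+R}$ has dimension $\nu$. For $0\le k\le R$ we have $A^kV\subseteq V_{t+k,h_0}$. Equality holds by dimension, since $A$ is invertible on $E_u$. Two of these $R+1$ spaces coincide, so $A^qV=V$ for some $q\ge1$. Thus $V$ contains an unstable eigenvector $v$ of $A^q$. Each $i\in\cF$ is authenticated at some time $t+j$ with $0\le j<L$, and then $c_iA^jv=0$. This contradicts b).
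\end{proof}

\begin{corollary}\label{cor:auth}
Under \eqref{eq:D}, all stealthy attacks satisfy $\Delta x(t)\simeq0$ in each of the following cases.
\begin{enumerate}
\item[a)] All sensors in $\cF$ are authenticated at the times $t_0+kq$, $k\ge0$, and $(A^q,\cP_\cF C)$ is observable.
\item[b)] The policy has bounded gaps on $\cF$, the pair $(A,\cP_\cF C)$ is observable, and no ratio of two distinct unstable eigenvalues of $A$ is a root of unity.
\end{enumerate}
\end{corollary}

\begin{proof}
a) The matrix $\bO_{t_0+kq,nq}$ contains the observability matrix of $(A^q,\cP_\cF C)$, so \eqref{eq:auth} gives $\Delta x(t_0+kq)\simeq0$. Lemma~\ref{lem:error} covers the other times.

b) For $|\lambda|\ge1$ the polynomial $\zeta^q-\lambda$ has simple roots, so over $\mathbb C$ we have $\cN(A^q-\lambda I)=\bigoplus_{\zeta^q=\lambda}\cN(A-\zeta I)$. By hypothesis, at most one summand is nontrivial. Thus every unstable eigenvector $v$ of $A^q$ satisfies $Av=\zeta v$ with $\zeta\ne0$. Observability gives $i\in\cF$ with $c_iv\ne0$, so $c_iA^jv=\zeta^jc_iv\ne0$ for all $j$. Theorem~\ref{thm:gaps} applies.
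\end{proof}

Case a) is the one that the argument in~\cite{KP} covers.

\section{Case Study}\label{sec:case}

The vehicle model simulated in~\cite{KP} has one position sensor and two velocity sensors:
\[
A=\begin{bmatrix}1&0.01\\0&1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix}.
\]
Here $\rank C=2$, so \eqref{eq:D} holds for both detectors. The only eigenvalue is $1$, and its eigenvectors are the multiples of $e_1$. By Theorem~\ref{thm:main}, the system without authentication is PA over time exactly when the position sensor is compromised. For $w=0$, the attack \eqref{eq:attack} is a slow ramp on that sensor. By Corollary~\ref{cor:auth}\,b), authenticating the position sensor alone, on any schedule with bounded gaps, keeps the error bounded under all stealthy attacks.

\section{Conclusion}\label{sec:concl}

We gave a short proof of the PA conditions of~\cite{KP} for the $l_0$-based RSE with window length $n$ and worst-case bounded noise. Apart from a rank-one case under \IDone, the error caused by a stealthy attack follows the plant dynamics up to a bounded term and stays close to the subspace that the uncompromised sensors cannot observe. It is bounded if that subspace has no unstable mode, and otherwise one explicit attack makes it diverge. Under \eqref{eq:D}, the same argument applied to $A^q$ decides whether a policy of period $q$ prevents PA over time. Observability of the authenticated sensors is not sufficient for this, but it is sufficient for all policies with bounded gaps when no two distinct unstable eigenvalues have a root of unity as their ratio.

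\begin{thebibliography}{10}

\bibitem{BE}
M.~Babaali and M.~Egerstedt.
Pathwise observability and controllability are decidable.
In \emph{42nd IEEE Conference on Decision and Control}, 2003.

\bibitem{FTD}
H.~Fawzi, P.~Tabuada, and S.~Diggavi.
Secure estimation and control for cyber-physical systems under adversarial attacks.
\emph{IEEE Transactions on Automatic Control}, 59(6):1454--1467, 2014.

\bibitem{JP}
I.~Jovanov and M.~Pajic.
Relaxing integrity requirements for attack-resilient cyber-physical systems.
\emph{IEEE Transactions on Automatic Control}, 64(12):4843--4858, 2019.

\bibitem{JKH}
R.~M. Jungers, A.~Kundu, and W.~P.~M.~H. Heemels.
Observability and controllability analysis of linear systems subject to data losses.
arXiv:1609.05840, 2016.

\bibitem{KHN}
R.~E. Kalman, Y.~C. Ho, and K.~S. Narendra.
Controllability of linear dynamical systems.
\emph{Contributions to Differential Equations}, 1:189--213, 1963.

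\bibitem{KP}
A.~Khazraei and M.~Pajic.
Attack-resilient state estimation with intermittent data authentication.
arXiv:2005.08122, 2020.

\bibitem{ACC}
A.~Khazraei and M.~Pajic.
Perfect attackability of linear dynamical systems with bounded noise.
In \emph{American Control Conference}, 2020.

\bibitem{MS}
Y.~Mo and B.~Sinopoli.
False data injection attacks in control systems.
In \emph{First Workshop on Secure Control Systems}, 2010.

\bibitem{PLP}
M.~Pajic, I.~Lee, and G.~J. Pappas.
Attack-resilient state estimation for noisy dynamical systems.
\emph{IEEE Transactions on Control of Network Systems}, 4(1):82--92, 2017.

\bibitem{Sui}
T.~Sui, Y.~Mo, D.~Marelli, X.~Sun, and M.~Fu.
The vulnerability of cyber-physical system under stealthy attacks.
arXiv:2002.01557, 2020.

\end{thebibliography}

\end{document}
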